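# One Hessian is enough: sharp complexity of following the $\ell_2$ regularization path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Liu (2021) proved that $\mathcal O(\epsilon^{-1/2})$ Newton steps approximate the whole $\ell_2$-regularized solution path to suboptimality $\epsilon$, provided that the loss satisfies a self-concordance-type condition with exponent $\gamma\in[1,2)$. Under the same condition, we show that a single Hessian, evaluated at the origin, and $\mathcal O(\epsilon^{-1/4})$ gradients suffice. Neither count can be improved in a dimension-free bound. The threshold $\gamma=1$ is sharp as well: below it, deterministic methods with one Hessian can require $\epsilon^{-1/2+o(1)}$ gradients. We also settle the range $\gamma<1$, which was left open. The optimal number of oracle calls has order $\epsilon^{-1/4}$ for $\gamma>1/2$, order $\epsilon^{-1/4}\sqrt{\ln(1/\epsilon)}$ for $\gamma=1/2$, and order $\epsilon^{-(1-\gamma)/(3-2\gamma)}$ for $\gamma<1/2$. Logistic regression, with or without separable data, serves as an example.

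## 1. Introduction

Choosing the amount of ridge regularization calls for the fitted model at many values of the tuning parameter. Path-following methods compute these fits together. Those based on Newton's method cope well with ill-conditioned losses, but they form and factor a new Hessian at every grid point. This article asks how many of these Hessians, and how many grid points, are needed.

Let $L$ be a convex loss on $\mathbb R^p$, and put
$$F_\lambda(x)=L(x)+\tfrac\lambda2\|x\|^2,\qquad \theta_\lambda=\arg\min F_\lambda,\qquad \Delta_\lambda(x)=F_\lambda(x)-\inf F_\lambda .$$
We call $(\tilde\theta_\lambda)_{\lambda\ge0}$ an *$\epsilon$-path* if
$$\Delta_\lambda(\tilde\theta_\lambda)\le\epsilon(1+\lambda)\quad\text{for all }\lambda\ge0. \tag{1}$$
This is the criterion of Zhu and Liu (2021) on the full range $t\in[0,\infty]$, since their objective $f_t$ equals $F_\lambda/(1+\lambda)$ at $\lambda=1/(e^t-1)$.

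Their Assumption (A1), recalled in Section 2, bounds the variation of the Hessian by its $\gamma$-th power. For $\gamma\ge1$, which covers the logistic, exponential and log-barrier losses, they reach accuracy $\mathcal O(\epsilon)$ in $\mathcal O(\epsilon^{-1/2})$ Newton steps. They give no step count for $\gamma<1$. For gradient descent on a loss with Lipschitz gradient, their count is $\mathcal O(\epsilon^{-1}\ln(1/\epsilon))$.

Our first main result replaces the $\mathcal O(\epsilon^{-1/2})$ Hessians by one, and the $\mathcal O(\epsilon^{-1/2})$ gradients by $\mathcal O(\epsilon^{-1/4})$. Our second identifies the oracle complexity under (A1), for every $\gamma$, as
$$N_\gamma(\epsilon)=\begin{cases}\epsilon^{-1/4},& 1/2<\gamma<2,\\ \epsilon^{-1/4}\sqrt{\ln(1/\epsilon)},&\gamma=1/2,\\ \epsilon^{-(1-\gamma)/(3-2\gamma)},&0\le\gamma<1/2.\end{cases} \tag{2}$$

Newton tracking of curved regularization paths was proposed by Rosset (2004). For piecewise constant approximations, Giesen et al. (2012) proved matching bounds of order $\epsilon^{-1/2}$, and Ndiaye et al. (2019) obtained $\mathcal O(\epsilon^{-1/2})$ grid points for generalized self-concordant losses. Zhu and Liu (2023) gave grids and stopping rules for an arbitrary inner solver.

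Faster rates are known under other hypotheses. The closest result is the trapezoid method of Liu and Grigas (2023). Its guarantee on gradient norms translates into $\mathcal O(\epsilon^{-1/4})$ Hessians on a compact range of $\lambda$. It requires higher-order smoothness, and without strong convexity its constants deteriorate as the range approaches $0$. Dong et al. (2025) assume uniform smoothness and strong convexity. They use $\mathcal O(\epsilon^{-1/(k-1)}\ln(1/\epsilon))$ gradients when the path has $k$ derivatives, and polylogarithmically many when it is analytic. Assumption (A1) supplies none of these hypotheses. Wang and Pilanci (2022) compute the least squares path with sketched Hessians. Reuse of Hessians within a single optimization problem is studied by Doikov et al. (2023) and Zhang et al. (2026).

The contributions of this article are:

- an $\epsilon$-path from one Hessian and $\mathcal O(\epsilon^{-1/4})$ gradients when $\gamma\ge1$ (Theorem 2);
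- upper and lower bounds of order (2) for all $\gamma$, the latter valid for randomized methods with derivatives of every order (Theorems 2–4);
- lower bounds showing that the single Hessian cannot be dropped, and that one Hessian is in general too few when $\gamma<1$ (Theorem 5).

Section 2 describes how the Hessian changes along the path. Section 3 presents the algorithms, and Section 4 their guarantees and the lower bounds. Section 5 treats logistic regression, and Section 6 discusses limitations. The proofs are in Appendix A.

## 2. Properties of the solution path

Write $H(x)=\nabla^2L(x)$, $\|u\|_M^2=u^\top Mu$ and $H^0=I$. The notation $A\approx_\kappa B$ means $\kappa^{-1}B\preceq A\preceq\kappa B$. The following condition combines Assumptions (A0) and (A1) of Zhu and Liu (2021), whose $\gamma_1$ is our $\gamma$.

**Assumption (A1).** The loss $L$ is closed, convex and twice continuously differentiable on its open domain, which contains $0$. There are $\beta>0$ and $\gamma,\gamma_2\in[0,2)$ such that
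$$\|\nabla L(x+\delta)-\nabla L(x)-H(x)\delta\|\le\beta\,\delta^\top H(x)^\gamma\delta \tag{3}$$
whenever $x,x+\delta\in\operatorname{dom}L$ and $\delta^\top H(x)^{\gamma_2}\delta\le\beta^{-2}$.

Unless stated otherwise, $L$ has a minimizer of norm at most $R$, and $\|\nabla L(0)\|\le G$. When $\gamma>1$ we also use a bound $\|H(0)\|\le\nu$, as do the step size conditions of Zhu and Liu. The parameters $\beta,\gamma,R,G,\nu$ are known to the algorithm, and $R,G,\nu>0$. Hidden constants depend only on these parameters, never on $p$. Throughout, $\epsilon$ is smaller than a threshold depending on the same parameters.

We use the following facts from Zhu and Liu (2021, Theorem 1, Corollary 1 and Lemma 1). The path is continuously differentiable, $\lambda\|\theta_\lambda\|$ is nondecreasing in $\lambda$, and
$$\theta_\lambda'=-(H(\theta_\lambda)+\lambda I)^{-1}\theta_\lambda,\qquad \|\theta_\lambda\|\le\min(R,G/\lambda). \tag{4}$$

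Although (A1) does not provide a third derivative, it yields two differential inequalities.

**Lemma 1.** *Along a $C^1$ curve $x(s)$ in $\operatorname{dom}L$, the matrix $H=H(x(s))$ is locally Lipschitz in $s$, and almost everywhere*
$$\pm\dot H\preceq2\beta\|\dot x\|\,H^\gamma,\qquad \pm\dot H\preceq2\beta\|\dot x\|_{H^\gamma}\,H^{\gamma/2}.$$

For $1\le\gamma<2$, the exponent $1$ lies between $\gamma/2$ and $\gamma$. Interpolating between the two inequalities shows that the Hessian at the origin controls the Hessian on the whole path.

**Lemma 2.** *If $1\le\gamma<2$, then $H(\theta_\lambda)\approx_{e^V}H(0)$ for all $\lambda>0$, where*
$$V=2\beta R\ \text{ if }\gamma=1,\qquad V=2\beta\Big(\frac R{\gamma-1}+\frac G{2-\gamma}\Big)\ \text{ if }\gamma>1 .$$

The case $\gamma=1$ is the comparison of Bach (2010). To control the Hessian near the path, define for $\mu>0$
$$b(\mu)=2\beta\mu^{\gamma-1}\ \text{ if }\gamma\le1,\qquad b(\mu)=2\beta(3e^V\nu)^{\gamma-1}\ \text{ if }\gamma>1 .$$

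**Lemma 3.** *Let $\mu>0$.*

*(i) For almost every $\lambda$, $\ \pm\frac{d}{d\lambda}H(\theta_\lambda)\preceq b(\mu)\|\theta'_\lambda\|\,(H(\theta_\lambda)+\mu I)$.*

*(ii) Let $y$ be $0$ or a point of the path. If $\|x-y\|\le1/b(\mu)$, then $x\in\operatorname{dom}L$ and $H(x)+\mu I\approx_eH(y)+\mu I$. For $\gamma\le1$ this holds for every $y\in\operatorname{dom}L$, so $\operatorname{dom}L=\mathbb R^p$.*

## 3. Approximation of the solution path

The algorithm first lays down a coarse grid, on whose cells the Hessian is nearly constant. It then refines each cell without evaluating further Hessians. Its inputs are $\epsilon$, an endpoint $\lambda_{\rm end}>0$, a number $\kappa\ge e$, and a nonincreasing bound $r(\lambda)\ge\|\theta_\lambda\|$ that equals $G/\lambda$ for large $\lambda$. By default $r(\lambda)=\min(R,G/\lambda)$. Put $K=2e\kappa$.

### 3.1 Path following on a coarse grid

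With $r_k=r(\lambda_k)$ and $b_k=b(\lambda_k)$, let
$$\lambda_0=1/\epsilon,\qquad\lambda_{k+1}=(1-h_k)\lambda_k,\qquad h_k=\frac1{4K^2(1+b_kr_k)} . \tag{5}$$
The *cells* are the intervals $I_k=[\lambda_{k+1},\lambda_k]$ with $\lambda_k>\lambda_{\rm end}$. For $\lambda>\lambda_0$ we output $0$. Each cell has an anchor $x_k$ and a preconditioner $M_k=P_k+\lambda_kI$, with $P_k\succeq0$, such that
$$\|x_k-\theta_{\lambda_k}\|_{H(\theta_{\lambda_k})+\lambda_kI}\le\sqrt{\lambda_k}\,h_kr_k, \tag{6}$$
$$M_k\approx_\kappa H(\theta_{\lambda_k})+\lambda_kI . \tag{7}$$

We consider two choices of $P_k$.

- The *one-Hessian method*, for $\gamma\ge1$, takes $P_k=H(0)$ and $\kappa=e^{V+1}$. Here (7) follows from Lemma 2.
- The *refreshed method* takes $P_k=H(x_k)$ and $\kappa=e$. Here (6) gives $\|x_k-\theta_{\lambda_k}\|\le h_kr_k\le1/b_k$, so (7) follows from Lemma 3.

A *correction step* at $\lambda\in I_k$ costs one gradient:
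$$x\leftarrow x-K^{-1}M_k^{-1}\nabla F_\lambda(x). \tag{8}$$
The anchor $x_{k+1}$ is obtained from $x_k$ by correction steps at $\lambda_{k+1}$. The first anchor is obtained from $0$ by correction steps at $\lambda_0$, with preconditioner $H(0)+\lambda_0I$.

### 3.2 Refinement through linear interpolation

Let $\sigma_k=\sqrt{\lambda_k}\,\|\theta_{\lambda_k}\|_{M_k^{-1}}$, which is at most $r_k$. Choose a positive number $A_k\in[\sigma_k,r_k]$. We take $A_k=r_k$ except when $\gamma=1/2$. Define
$$E_k=4K^4h_k^2\sqrt{\lambda_k}\,(r_k+b_kA_k^2),\qquad J_k=\min\{j\ge0:\ 4K\,16^{-j}E_k^2\le\epsilon(1+\lambda_k)\}. \tag{9}$$

*Level $j$* consists of approximations to $\theta_\lambda$ at $2^j+1$ equally spaced nodes of $I_k$, each with $M_k$-norm error at most $4^{-j}E_k$. Level $0$ is obtained by correcting $x_k$ at the two endpoints. For level $j+1$, we evaluate the linear interpolant of level $j$ at all nodes of the finer grid, and apply $\lceil K^2\ln8\rceil$ correction steps at each. The output on $I_k$ is the linear interpolant of level $J_k$.

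All numbers of correction steps are fixed by the a priori bounds in the proof of Theorem 1. The exact path is never needed.

### 3.3 The end of the path

For $\gamma\ge1$ we take $\lambda_{\rm end}=\epsilon/R^2$ and keep the output constant on $[0,\lambda_{\rm end}]$. For $\gamma<1$ the cells become too short as $\lambda\to0$. We then stop at $\lambda_{\rm end}$ of order $\epsilon^{1/(3-2\gamma)}$ and finish with a piecewise constant path. Its values are computed by the accelerated proximal method of Lemma 4 in the appendix.

### 3.4 Discussion and connections

For $\gamma=1$, the schedule (5) is essentially the one that Marteau-Ferey et al. (2019) use to reach a single value of $\lambda$. The refinement is the nested iteration of multigrid methods (Brandt, 1977), applied in the tuning parameter. Halving the mesh divides the interpolation error by four, so each node needs only a constant-factor improvement per level. A crude preconditioner therefore costs a constant factor rather than a logarithm.

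The final phase builds on the accelerated proximal methods of Güler (1992) and Monteiro and Svaiter (2013). It solves subproblems on balls where the Hessian is stable, as in Carmon et al. (2020), and amortizes their cost, as in Kovalev and Gasnikov (2022).

## 4. Solution path approximation-error bounds

We begin with a bound that applies to both methods.

**Theorem 1.** *Suppose that (A1) holds and the preconditioners satisfy (7). Then the procedure of Sections 3.1 and 3.2 maintains (6), and its output satisfies $\Delta_\lambda(\tilde\theta_\lambda)\le\epsilon(1+\lambda)$ for all $\lambda\ge\lambda_{\rm end}$. Up to a factor depending only on $\kappa$, its number of gradient evaluations is at most*
$$\sum_k\Big\{1+\ln\frac{r_k}{A_k}+\epsilon^{-1/4}h_k\min(1,\lambda_k^{1/4})\big(\sqrt{r_k}+\sqrt{b_k}\,A_k\big)\Big\}. \tag{10}$$

The first two terms pay for the coarse grid, and the third for the refinement.

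### 4.1 The one-Hessian method

**Theorem 2.** *Under (A1) with $1\le\gamma<2$, an $\epsilon$-path can be computed from the single Hessian $H(0)$ and $\mathcal O(\epsilon^{-1/4})$ gradient evaluations.*

After one eigendecomposition of $H(0)$, each correction step takes $\mathcal O(p^2)$ operations. The linear algebra thus costs $\mathcal O(p^3+p^2\epsilon^{-1/4})$, against $\mathcal O(p^3\epsilon^{-1/2})$ for the Newton method of Zhu and Liu. Their setting with a finite horizon $t_{\max}$ and $\|\theta(t_{\max})\|\le R$ is covered too. In that case take $\lambda_{\rm end}=1/(e^{t_{\max}}-1)$, and note that $\|\theta_\lambda\|\le2R$ on all cells.

In a fixed dimension, the remaining Hessian can be replaced by finite differences.

**Corollary 1.** *In the setting of Theorem 2, with $\gamma_2$ and a bound $\nu\ge\|H(0)\|$ known, $p+\mathcal O(\epsilon^{-1/4})$ gradient evaluations and no Hessian suffice.*

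### 4.2 The refreshed method

**Theorem 3.** *Under (A1) with $0\le\gamma<1$, an $\epsilon$-path can be computed from $\mathcal O(\epsilon^{-(1-\gamma)/(3-2\gamma)})$ Hessians and $\mathcal O(N_\gamma(\epsilon))$ gradients. No bound on $\|H(0)\|$ is needed.*

The exponent in (2) never exceeds $1/3$. So even at $\gamma=0$ the bound is smaller than the one previously available for $\gamma\ge1$.

### 4.3 Lower bounds

**Theorem 4.** *Fix $\beta,R,G,\nu>0$ and $\gamma,\gamma_2\in[0,2)$. Suppose that a randomized algorithm makes at most $N$ queries, each returning the value and all derivatives of $L$ at a point. Suppose also that it outputs an $\epsilon$-path with probability at least $2/3$ for every $C^\infty$ loss with these parameters. Then $N=\Omega(N_\gamma(\epsilon))$. It is enough to consider $p=1$ if $\gamma\ne1/2$, and $p=\mathcal O(\ln(1/\epsilon))$ if $\gamma=1/2$.*

No restriction is placed on the form of the output. The next result concerns the number of Hessians.

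**Theorem 5.** *Consider deterministic algorithms that return an $\epsilon$-path in every dimension, using at most $N$ evaluations of $L$ and $\nabla L$.*

*(i) For any $\beta,\gamma,\gamma_2,R,G,\nu$, an algorithm with no Hessian evaluation needs $N=\Omega(\epsilon^{-1/2})$.*

*(ii) Consider the losses of Theorem 3, with any $\beta,R,G$, any $\gamma<1$, and $\gamma_2=0$. An algorithm with one Hessian evaluation, at a time and point of its choice, needs $N=\Omega(\epsilon^{-1/2}\ln^{-C}(1/\epsilon))$, where $C$ depends only on $\gamma$.*

Part (i) is the classical bound for quadratics (Nemirovski and Yudin, 1983; Nesterov, 2004), included for comparison. Part (ii) shows that Theorem 2 cannot be extended to any $\gamma<1$.

## 5. Logistic regression

The loss $L(\theta)=n^{-1}\sum_i\ln(1+e^{-Y_iX_i^\top\theta})$ satisfies (A1) with $\gamma=1$, $\gamma_2=0$ and $\beta=2\max_i\|X_i\|$ (Zhu and Liu, 2021, Proposition 2). Theorem 2 therefore applies whenever the maximum likelihood estimator exists.

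The constant in Theorem 2 is exponential in $\beta R$. The refreshed method removes this dependence at the price of a few more Hessians. With $D=\max(R,G)$, the dyadic summation of (10) in the proof of Theorem 2 gives $\mathcal O((1+\beta R)\ln(1/\epsilon))$ Hessians and
$$\mathcal O\big((1+\beta R)\ln(1/\epsilon)+(\sqrt D+\sqrt\beta D)\,\epsilon^{-1/4}\big)$$
gradients, with absolute constants.

For separable data there is no minimizer, and the theorem of Zhu and Liu does not cover the whole path. The refreshed method does.

**Corollary 2.** *Suppose that $Y_iX_i^\top u\ge m$ for all $i$, for some unit vector $u$ and a known $m>0$. Then an $\epsilon$-path can be computed from $\mathcal O(\ln^2(1/\epsilon))$ Hessians and $\mathcal O(\epsilon^{-1/4})$ gradients, with constants depending on $\beta,G,m$.*

## 6. Discussion

Under (A1) there are two transitions. At $\gamma=1/2$ the total number of oracle calls changes its order, and at $\gamma=1$ a single Hessian becomes sufficient.

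Our algorithms assume exact arithmetic and, unlike those of Zhu and Liu, take $R$ as an input. The bounds are sharp in $\epsilon$, but we make no such claim for the other parameters. The lower bounds concern the whole class, and analytic losses can be easier (Dong et al., 2025). For $\gamma<1$, the least number of Hessians compatible with the optimal total (2) remains open.

## Appendix A. Proofs of main results

Symbols introduced inside a proof are local to it. For a $\mu$-strongly convex $F$ with minimizer $x^\star$, we freely use
$$\tfrac\mu2\|x-x^\star\|^2\le F(x)-F(x^\star)\le\tfrac1{2\mu}\|\nabla F(x)\|^2 .$$
We also use that $A\mapsto A^q$ is operator monotone for $0\le q\le1$.

**Proof of Lemma 1.** Near a compact piece of the curve, (3) holds for all sufficiently small $\delta$, uniformly in $x$. Adding it for $\delta$ and $-\delta$ gives
$$\|\nabla L(x+\delta)+\nabla L(x-\delta)-2\nabla L(x)\|\le2\beta\,\delta^\top H(x)^\gamma\delta .$$
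Let $L_\eta$ and $B_\eta$ be the convolutions of $L$ and $H^\gamma$ with a nonnegative mollifier. Averaging the inequality and letting $\delta\to0$ yields $\|D^3L_\eta[u,u,\cdot]\|\le2\beta\|u\|_{B_\eta}^2$. Polarization then yields $\|D^3L_\eta[u,w,\cdot]\|\le2\beta\|u\|_{B_\eta}\|w\|_{B_\eta}$.

Integrate along the curve and let $\eta\to0$. Since $H$ is continuous, the increment $Z=H(x(s_2))-H(x(s_1))$ satisfies
$$|u^\top Zu|\le2\beta\int_{s_1}^{s_2}\|\dot x\|\,\|u\|^2_{H^\gamma}\,ds,\qquad\|Zu\|\le2\beta\int_{s_1}^{s_2}\|\dot x\|_{H^\gamma}\|u\|_{H^\gamma}\,ds .$$
This gives local Lipschitz continuity, the first inequality, and $\dot H^2\preceq4\beta^2\|\dot x\|_{H^\gamma}^2H^\gamma$. Taking square roots and using $\pm\dot H\preceq(\dot H^2)^{1/2}$ gives the second inequality. ∎

**Proof of Lemma 2.** For $\gamma=1$, apply Lemma 1 and Grönwall's inequality to $u^\top Hu$ on the segment $[0,\theta_\lambda]$.

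For $\gamma>1$, put $H=H(\theta_\lambda)$ and $r=\min(R,G/\lambda)$. By (4), $\|\theta'_\lambda\|\le r/\lambda$ and $\|\theta'_\lambda\|_{H^\gamma}\le\lambda^{\gamma/2-1}r$. Set
$$X=\frac{1}{2\beta r\lambda^{\gamma-1}}\frac{dH}{d\lambda},\qquad A=H/\lambda+\eta I,\qquad n(q)=\|A^{-q/2}XA^{-q/2}\|,$$
where $\eta>0$. Lemma 1 gives $n(\gamma)\le1$ and $n(\gamma/2)\le1$.

The number $n(\frac{q+q'}2)^2$ is the spectral radius of $(XA^{-(q+q')/2})^2$. This matrix is similar to $(A^{-q/2}XA^{-q/2})(A^{-q'/2}XA^{-q'/2})$, so $n(\frac{q+q'}2)^2\le n(q)n(q')$. The closed set $\{q:n(q)\le1\}$ is therefore an interval, and it contains $1$. Letting $\eta\to0$,
$$\pm\frac{dH}{d\lambda}\preceq2\beta\min(R,G/\lambda)\,\lambda^{\gamma-2}H .$$
The scalar coefficient has integral at most $V$ over $(0,\infty)$. Since $\theta_\lambda\to0$ as $\lambda\to\infty$, Grönwall's inequality finishes the proof. ∎

**Proof of Lemma 3.** For $\gamma\le1$ and $h\ge0$ we have $h^\gamma\le\mu^{\gamma-1}(h+\mu)$, so $2\beta H^\gamma\preceq b(\mu)(H+\mu I)$ everywhere. For $\gamma>1$ we have $2\beta H^\gamma\preceq b(\mu)H$ wherever $\|H\|\le3e^V\nu$. By Lemma 2, this includes the path. Lemma 1 now gives (i).

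For (ii), apply Grönwall's inequality along the segment from $y$ to $x$, for as long as it stays in the domain. If $\gamma>1$, this gives $\|H\|\le e^{V+1}\nu$ up to the first time at which $\|H\|=3e^V\nu$, so there is no such time. In both cases $H$, and hence $L$, stays bounded on the segment. By closedness, a first exit point would then belong to the domain, which is impossible because the domain is open. ∎

**Proof of Theorem 1.** Fix a cell, and drop the index $k$ from $h,r,b,\sigma,A,E,M,J$. Put $c=1/(4K^2)$, so that $hr\le c/b$. We use $\|u\|\le\|u\|_M/\sqrt{\lambda_k}$ and $\|u\|_{M^{-1}}\le\|u\|_M/\lambda_k$.

*Step 1: contraction.* On $I_k$ we have $\lambda\ge\lambda_k/2$, hence $\|\theta_\lambda\|\le2r$. By (4), $\|\theta_\lambda-\theta_{\lambda_k}\|\le4hr\le1/(2b)$. Lemma 3 and (7) give
$$H(x)+\lambda I\approx_KM\qquad\text{for }\|x-\theta_{\lambda_k}\|\le1/b,\ \lambda\in I_k. \tag{11}$$
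Suppose that
$$\|x-\theta_\lambda\|_M\le\sqrt{\lambda_k}/(2b). \tag{12}$$
Then (11) holds on the segment $[\theta_\lambda,x]$. Thus $\nabla F_\lambda(x)=\bar H(x-\theta_\lambda)$ with $\bar H\approx_KM$. It follows that (8) multiplies $\|x-\theta_\lambda\|_M$ by at most $1-K^{-2}$. Also, $\Delta_\lambda(x)\le\frac K2\|x-\theta_\lambda\|_M^2$.

*Step 2: derivatives of the path.* By (4) and (11), $\|\theta'_\lambda\|_M\le K\|\theta_\lambda\|_{M^{-1}}$. Hence $\|\theta'_\lambda\|_{M^{-1}}\le K\|\theta_\lambda\|_{M^{-1}}/\lambda_k$. Since $e^{Kh}\le2$, on $I_k$ we obtain
$$\frac{\sigma}{2}\le\sqrt{\lambda_k}\,\|\theta_\lambda\|_{M^{-1}}\le2\sigma,\qquad\|\theta'_\lambda\|_M\le\frac{2K\sigma}{\sqrt{\lambda_k}} . \tag{13}$$
By Lemma 1, $\theta'_\lambda$ is locally Lipschitz. Almost everywhere, $(H+\lambda I)\theta''_\lambda=-2\theta'_\lambda-\frac{dH}{d\lambda}\theta'_\lambda$. Lemma 3(i) with $\mu=\lambda_k$ gives
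$$\|\theta''_\lambda\|_M\le K\Big(\frac2{\lambda_k}+Kb\|\theta'_\lambda\|\Big)\|\theta'_\lambda\|_M\le\frac{4K^4(\sigma+b\sigma^2)}{\lambda_k^{3/2}}\le\frac{E}{(h\lambda_k)^2}.$$
So linear interpolation of the exact path at the nodes of level $j$ has error at most $4^{-j}E/8$.

*Step 3: anchors.* Assume (6). By (11) and (13), for every $\lambda\in I_k$,
$$\|x_k-\theta_\lambda\|_M\le3K\sqrt{\lambda_k}\,hr . \tag{14}$$
Since $3Kc\le1/2$, condition (12) holds. Now $h_kr_k=c/(r_k^{-1}+b_k)$, with $r_{k+1}\ge r_k$ and $b_{k+1}\le2b_k$. So the right side of (6) decreases by a factor of at most $3$ from $k$ to $k+1$. The norm in (6) at $k+1$ is at most $\sqrt K\|\cdot\|_M$. A number of correction steps depending only on $K$ therefore restores (6).

For the first anchor, let $M=H(0)+\lambda_0I$. For small $\epsilon$ we have $r_0=G\epsilon$ and $b_0r_0\le c$, so (7) holds by Lemma 3. Writing $\nabla L(0)=-\bar H\theta_{\lambda_0}$ with $\bar H\approx_KM$ gives $\|\theta_{\lambda_0}\|_M\le K\sqrt{\lambda_0}\,r_0$. Thus $x=0$ satisfies (12). Since $h_0\ge c/2$, a number of steps depending only on $K$ yields (6).

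*Step 4: refinement.* The ratio of the right side of (14) to $E$ is at most a function of $K$ times
$$\frac{r(1+br)}{r+bA^2}\le\frac{r^2}{A^2}.$$
So level $0$ costs $\mathcal O(1+\ln(r/A))$ steps.

The interpolant of level $j$ has error at most $2\cdot4^{-j}E$ throughout $I_k$. It satisfies (12), because
$$2E\le8K^4c\,hr\sqrt{\lambda_k}\le8K^4c^2\sqrt{\lambda_k}/b=\sqrt{\lambda_k}/(2b).$$
The prescribed corrections divide the error by at least $8$, and so produce level $j+1$. At level $J$,
$$\Delta_\lambda(\tilde\theta_\lambda)\le2K16^{-J}E^2\le\epsilon(1+\lambda_k)/2\le\epsilon(1+\lambda).$$
Levels $1,\dots,J$ cost $\mathcal O(2^J)$ steps in total. By (9), $2^J\le1+2\big(4KE^2/(\epsilon(1+\lambda_k))\big)^{1/4}$, which gives (10).

Finally, for $\lambda>\lambda_0$ and small $\epsilon$, we have $\Delta_\lambda(0)\le G^2/(2\lambda)\le\epsilon(1+\lambda)$. ∎

The next proofs construct $\mathcal O(\epsilon)$-paths with an absolute constant, which suffices after rescaling $\epsilon$. They use two observations. First, (5) gives, for every $s>0$,
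$$\sum_{k:\ s<\lambda_k\le2s}h_k\le1 . \tag{15}$$
Second, for $0\le\lambda\le\mu$ we have $F_\lambda\le F_\mu$ and $\min F_\mu\le\min L+\mu R^2/2$. Hence
$$\Delta_\lambda(x)\le\Delta_\mu(x)+\mu R^2/2 . \tag{16}$$

**Proof of Theorem 2.** Use the one-Hessian method with $A_k=r_k$ and $\lambda_{\rm end}=\epsilon/R^2\le1$. The function $b$ is constant and $r_k\le R$. So $h_k$ is bounded below, and there are $\mathcal O(\ln(1/\epsilon))$ cells. Moreover,
$$\min(1,\lambda_k^{1/4})\big(\sqrt{r_k}+\sqrt{b_k}\,r_k\big)=\mathcal O\big(\min(\lambda_k^{1/4},\lambda_k^{-1/2})\big).$$
Summing over dyadic ranges with (15), the bound (10) is $\mathcal O(\epsilon^{-1/4})$. By (16), the constant extension to $[0,\lambda_{\rm end}]$ has suboptimality at most $5\epsilon/2$. ∎

**Proof of Corollary 1.** Take $\tau>0$ with $\tau\le1/b(1)$ and $\tau^2\nu^{\gamma_2}\le\beta^{-2}$. By Lemma 3 and (3), the vector $(\nabla L(\tau e_i)-\nabla L(0))/\tau$ is defined and lies within $\beta\nu^\gamma\tau$ of $H(0)e_i$. Let $P$ be the Frobenius projection of the matrix with these columns onto the positive semidefinite cone. Then $\|P-H(0)\|\le\sqrt p\,\beta\nu^\gamma\tau$.

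Choose $\tau$ so that this is at most $\lambda_{\rm end}/2$. Then $P_k=P$ satisfies (7) with $\kappa=e^{V+1}$, and the proof of Theorem 2 applies. ∎

The proof of Theorem 3 needs a supporting lemma. What matters in it is that the exponent of $\rho$ is less than one.

**Lemma 4.** *Let $0<a\le1$ and $\rho\ge1$. Let $F\in C^2(\mathbb R^p)$ be $\rho^{-2}$-strongly convex, and suppose that*
$$\nabla^2F(x)+sI\approx_e\nabla^2F(y)+sI\quad\text{whenever }s>0\text{ and }\|x-y\|\le s^a . \tag{17}$$
*From a point with $F-\min F\le11$, one can compute a point with $F-\min F\le2$ using $\mathcal O(\rho^{1-a/24}\ln(2\rho))$ gradients and Hessians. The constant depends only on $a$.*

**Proof of Lemma 4.** Normalize so that $\min F=F(x^\star)=0$. Put
$$\mu=\rho^{-a/12},\qquad\alpha=\frac1{\rho\sqrt\mu}\le1,\qquad T=\lceil23/\alpha\rceil,\qquad\delta=\frac{\mu^3}{2T^2}.$$
Let $v_0=x_0$ be the given point. For $k<T$, set
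$$y_k=(1-\alpha)x_k+\alpha v_k,\qquad\Phi_k=F+\tfrac\mu2\|\cdot-y_k\|^2,\qquad p_k=\arg\min\Phi_k .$$
Compute $x_{k+1}$ with $\Phi_k(x_{k+1})\le\Phi_k(p_k)+\delta$, and set $v_{k+1}=v_k+(x_{k+1}-y_k)/\alpha$.

*Outer iteration.* Put $d_k=\|v_k-x^\star\|^2/(2\rho^2)$, $s_k=\frac\mu2\|x_{k+1}-y_k\|^2$ and $z=(1-\alpha)x_k+\alpha x^\star$. Then
$$\Phi_k(z)\le(1-\alpha)F(x_k)+d_k,\qquad\tfrac\mu2\|z-x_{k+1}\|^2=d_{k+1},\qquad\tfrac\mu2\|x_{k+1}-p_k\|^2\le\delta .$$
With $\eta=1/(2T)$, we have
$$\Phi_k(z)-\Phi_k(p_k)\ge\tfrac\mu2\|z-p_k\|^2\ge(1-\eta)d_{k+1}-(\eta^{-1}-1)\delta .$$
Since $\delta/\eta\le1/T$, it follows that
$$F(x_{k+1})+s_k+(1-\eta)d_{k+1}\le(1-\alpha)F(x_k)+d_k+1/T .$$
Initially $F(x_0)+d_0\le22$, and $(1-\eta)^T\ge1/2$. Iterating the inequality, and then summing it, gives
$$F(x_k)+d_k\le46\quad(k\le T),\qquad\sum_{k<T}\big(\alpha F(x_k)+s_k\big)\le46 . \tag{18}$$
Hence the average of $x_0,\dots,x_{T-1}$ has $F\le2$. Also $\frac\mu2\|p_k-y_k\|^2\le\Phi_k(z)\le46$, so $\|p_k-y_k\|\le10/\sqrt\mu$.

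*The value at $y_k$.* For $k\ge1$ we have $y_k=x_k+(1-\alpha)u$, where $u=x_k-x_{k-1}$. By (18), $\|u\|\le20\rho$. The function $\varphi(\tau)=F(x_k+\tau u)$ takes values in $[0,46]$ on $[-1,0]$. So $|\varphi'|\le46$ at some point of this interval, and $\varphi''\le368$ at some point of it.

By (17) with $s=(40\rho)^{1/a}$, we get $\varphi''\le e(368+s\|u\|^2)$ on $[-1,1]$. Therefore $F(y_k)=\mathcal O(\rho^{2+1/a})$.

*Inner iteration.* Let $B$ be a ball centered at $y_k$ on which $\nabla^2\Phi_k\approx_\omega M:=\nabla^2\Phi_k(y_k)$. Starting at $y_k$, iterate
$$w\leftarrow\arg\min_{x\in B}\big\{\nabla\Phi_k(w)^\top(x-w)+\tfrac\omega2\|x-w\|_M^2\big\}.$$
Let $w^\star=\arg\min_B\Phi_k$. Comparing with the candidate $x=w+\omega^{-2}(w^\star-w)$ shows that each step multiplies $\Phi_k(w)-\Phi_k(w^\star)$ by at most $1-\omega^{-2}$. Accuracy $\delta$ on $B$ thus costs one Hessian and $\mathcal O(\omega^2\ln(2\rho))$ gradients. The result satisfies $\|w-w^\star\|\le\sqrt{2\delta/\mu}\le\mu^a/23$.

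First use the radius $\mu^a$, for which $\omega=e$. If the result has $\|w-y_k\|\le\mu^a/2$, then $w^\star$ is interior to $B$. In that case $w^\star=p_k$, and we accept $x_{k+1}=w$.

Otherwise $\|p_k-y_k\|\ge(\frac12-\frac1{23})\mu^a$, and we repeat with the radius $10/\sqrt\mu$. This ball contains $p_k$. By (17) with $s=(10/\sqrt\mu)^{1/a}$, we may take $\omega=es/\mu$, so $\omega^2=\mathcal O(\mu^{-2-1/a})$. In this case $\|x_{k+1}-y_k\|\ge\mu^a/3$, so $s_k\ge\mu^3/18$. By (18), this happens $\mathcal O(\mu^{-3})$ times.

The total cost is $\mathcal O\big((T+\mu^{-5-1/a})\ln(2\rho)\big)$. Here $T=\mathcal O(\rho^{1-a/24})$ and $\mu^{-5-1/a}\le\rho^{1/2}$. ∎

**Proof of Theorem 3.** Put $a=1-\gamma$ and
$$\lambda_*=(4\beta^2\epsilon)^{1/(1+2a)},\qquad r_*=\frac{\lambda_*^a}{2\beta}=\sqrt{\epsilon/\lambda_*},\qquad n=\lceil R/r_*\rceil,\qquad\mu_i=\frac{i^2\epsilon}{R^2}.$$
Then $n$ has order $\epsilon^{-(1-\gamma)/(3-2\gamma)}$, and $\lambda_*\le\mu_n\le1$ for small $\epsilon$.

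*The range $\lambda\ge\mu_n$.* Run the refreshed method with $\lambda_{\rm end}=\mu_n$. By (5) and (15), the number of cells is $\mathcal O(\ln(1/\epsilon)+\lambda_*^{-a})=\mathcal O(n)$. This bounds the number of Hessians. The terms with $\sqrt{r_k}$ in (10) sum to $\mathcal O(\epsilon^{-1/4})$, as before.

Suppose that $\gamma\neq1/2$, and take $A_k=r_k$. The factor $\min(1,\lambda_k^{1/4})\sqrt{b_k}\,r_k$ is $\mathcal O(\lambda_k^{(2\gamma-1)/4})$ for $\lambda_k\le1$, and $\mathcal O(1/\lambda_k)$ otherwise. By (15), these terms contribute $\mathcal O(\epsilon^{-1/4})$ if $\gamma>1/2$. If $\gamma<1/2$, they contribute $\mathcal O(\epsilon^{-1/4}\lambda_*^{(2\gamma-1)/4})=\mathcal O(n)$.

For $\gamma=1/2$, let $\ell=\ln(1/\epsilon)$ and take
$$A_k=\min\big\{r_k,\ \sqrt{\lambda_k}\,\|x_k\|_{M_k^{-1}}+h_kr_k+r_k/\ell\big\}.$$
By (6), $\sigma_k\le A_k\le\sigma_k+2h_kr_k+r_k/\ell$. Since $A_k\ge r_k/\ell$, the logarithmic terms in (10) total $\mathcal O(n\ln\ell)=\mathcal O(\epsilon^{-1/4}\sqrt\ell)$.

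On $I_k$, relations (4), (11) and (13) give
$$-\frac d{d\lambda}\|\theta_\lambda\|^2=2\theta_\lambda^\top(H+\lambda I)^{-1}\theta_\lambda\ge\frac{\sigma_k^2}{2K\lambda_k}.$$
Integrating over all cells yields $\sum_kh_k\sigma_k^2\le2KR^2$. As $\sum_kh_k=\mathcal O(\ell)$, the Cauchy–Schwarz inequality gives $\sum_kh_k\sigma_k=\mathcal O(\sqrt\ell)$. Also $h_kr_k=\mathcal O(\min(\lambda_k^{1/2},\lambda_k^{-1}))$, so $\sum_kh_k^2r_k=\mathcal O(1)$ by (15). Therefore $\sum_kh_kA_k=\mathcal O(\sqrt\ell)$. Since $\min(1,\lambda_k^{1/4})\sqrt{b_k}\le\sqrt{2\beta}$, the bound (10) is $\mathcal O(N_{1/2}(\epsilon))$.

*The range $\lambda<\mu_n$.* We compute $z_n,z_{n-1},\dots,z_1$ with $\Delta_{\mu_i}(z_i)\le2\epsilon$, starting from $z_n=\tilde\theta_{\mu_n}$. The output on $[\mu_{i-1},\mu_i)$ is $z_i$.

Such a point has $\|z_i-\theta_{\mu_i}\|\le2R/i$. For $i\ge2$ and $\lambda\in[\mu_{i-1},\mu_i]$, we have $\nabla F_\lambda(\theta_{\mu_i})=(\lambda-\mu_i)\theta_{\mu_i}$. Hence
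$$\begin{aligned}\Delta_\lambda(z_i)&=\Delta_{\mu_i}(z_i)+\tfrac{\mu_i-\lambda}2\big(\|\theta_{\mu_i}\|^2-\|z_i\|^2\big)+\Delta_\lambda(\theta_{\mu_i})\\&\le2\epsilon+(\mu_i-\lambda)\frac{2R^2}i+\frac{(\mu_i-\lambda)^2R^2}{2\lambda}\le11\epsilon .\end{aligned}$$
For $i=1$, the same bound follows from (16).

To obtain $z_i$ from $z_{i+1}$, apply Lemma 4 to $F(x)=F_{\mu_i}(r_*x)/\epsilon$. Its Hessian is $(H(r_*x)+\mu_iI)/\lambda_*$. So (17) follows from Lemma 3(ii) with $\mu=s\lambda_*$, and we may take $\rho=\sqrt{\lambda_*/\mu_i}\in[1,n/i]$. The preceding display bounds the initial gap by $11$. The total cost is of order
$$\sum_{i<n}(n/i)^{1-a/24}\ln(2n/i)=\mathcal O(n).\qquad∎$$

**Proof of Theorem 4.** We hide a small bump somewhere along the path of a quadratic. Let $\eta>0$ be a small constant depending only on $\beta$.

*Parameters.* Put $S=\lfloor\ln(1/\epsilon)/10\rfloor$ if $\gamma=1/2$, and $S=1$ otherwise. Put $m_1=\min(1,\nu,G/R)$ if $\gamma\ge1/2$, and $m_1=(300\epsilon/\eta^2)^{1/(3-2\gamma)}$ otherwise. Define
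$$m_i=6^{1-i}m_1,\qquad\varrho=R/\sqrt S,\qquad w=\big(300\,\epsilon\,m_1^{1-2\gamma}/\eta^2\big)^{1/4},\qquad\tau=20wS/R .$$
For small $\epsilon$ and all $i\le S$, we have $m_1\le\min(1,\nu,G/R)$ and
$$w\le m_i^{1-\gamma},\qquad w<\varrho/4,\qquad\tau\le m_S/m_1,\qquad(\eta m_i^\gamma w^2)^2=300\,\epsilon\,m_i . \tag{19}$$
For $\gamma<1/2$ the first relation is an equality. For $\gamma=1/2$, use $6^S\le\epsilon^{-0.18}$.

*Construction.* Let $D=\operatorname{diag}(m_1,\dots,m_S)$ and $L_0(x)=\frac12\sum_im_i(x_i-\varrho)^2$. The $i$-th coordinate of its path is $\varrho m_i/(m_i+\lambda)$, which covers $[\varrho/2,3\varrho/4]$ as $\lambda$ runs over $[m_i/3,m_i]$. For each $i$, select $\lceil\varrho/(8w)\rceil$ points $z$ on this part of the path, with $i$-th coordinates spaced $2w$ apart. The total number of points is
$$J\ge R\sqrt S/(8w)=\Omega(N_\gamma(\epsilon)).$$

Fix smooth functions $\phi,\chi$ with compact support in $(-1,1)$, such that $\phi'(0)=\chi(0)=1$ and $\chi'(0)=0$. With $u(x)=\sum_jx_j/\varrho$, define for a point $z$ of index $i$
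$$\psi_z(x)=\eta\,m_i^\gamma w^3\,\phi\Big(\frac{x_i-z_i}w\Big)\,\chi\big(20(u(x)-u(z))\big).$$
These bumps have disjoint supports. For equal indices this follows from the spacing. For different indices, the values $u(z)$ differ by at least $6/7-3/4>1/10$. No support contains $0$ or the minimizer of $L_0$.

*The loss $L_z=L_0+\psi_z$ is admissible.* For $k\le3$ and an absolute constant $C$,
$$|D^k\psi_z[v^1,\dots,v^k]|\le C\eta\,m_i^\gamma w^{3-k}\prod_{l\le k}\big(|v^l_i|+\tau\|v^l\|\big).$$
By (19), $m_i^q(|v_i|+\tau\|v\|)^2\le4v^\top D^qv$ for $0\le q\le2$. Taking $q=1$ and $q=\gamma$ gives
$$\pm\nabla^2\psi_z\preceq4C\eta D,\qquad\|D^3\psi_z[v,v,\cdot]\|\le8C\eta\,v^\top D^\gamma v .$$
For small $\eta$, the Hessian $H$ of $L_z$ thus lies between $D/2$ and $2D$. Then $D^\gamma\preceq4H^\gamma$, because either $S=1$ or $\gamma=1/2$. By Taylor's formula, (3) holds for all $\delta$ once $16C\eta\le\beta$. The bounds $R,G,\nu$ are inherited from $L_0$.

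*No output is an $\epsilon$-path for both $L_0$ and $L_z$.* Let $\lambda\le m_i\le1$ be the parameter at which the path of $L_0$ passes through $z$. Let $z'$ be the regularized minimizer for $L_z$ at $\lambda$, and put $A=D+\lambda I$. Both regularized objectives have Hessians between $A/2$ and $2A$. At $z$, the perturbed one has gradient $ge_i$, where $g^2=300\epsilon m_i$.

Hence $\|z-z'\|_A^2\ge g^2/(8m_i)$. At any point $x$, the two suboptimalities sum to at least
$$\tfrac14\big(\|x-z\|_A^2+\|x-z'\|_A^2\big)\ge\frac{g^2}{64m_i}>4\epsilon\ge2\epsilon(1+\lambda).$$

*Conclusion.* Run the algorithm on $L_0$. The support of some $\psi_z$ is queried with probability at most $N/J$. Outside this event, the runs on $L_0$ and $L_z$ with the same random seed coincide, so at most one of them succeeds. Thus $4/3\le1+N/J$, that is, $N\ge J/3$. ∎

**Proof of Theorem 5.** Put $n=N+2$. For orthonormal $v_1,\dots,v_n\in\mathbb R^{2n}$, let
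$$f(y)=\tfrac18\Big[(v_1^\top y-n^{-1/2})^2+\sum_{j<n}(v_j^\top y-v_{j+1}^\top y)^2\Big]=\tfrac12\|y-y^\star\|_Q^2,$$
where $y^\star=n^{-1/2}\sum_jv_j$ is a unit vector and $0\preceq Q\preceq I$.

At a point orthogonal to $v_j,\dots,v_n$, the value and gradient of $f$ depend only on $v_1,\dots,v_j$. An adversary can therefore choose each $v_j$ orthogonal to the first $j$ queries, counting the output at $\lambda=0$ as a last query. The output then has $v_n^\top y=0$, and the Cauchy–Schwarz inequality gives
$$f(y)\ge1/(8n^2). \tag{20}$$
The loss $\min(\nu,G/R)\,R^2f(\cdot/R)$ proves (i).

For (ii), we switch $f$ on only in a region that the algorithm cannot locate without spending its Hessian.

*Step 1: a quadratic that uses up the Hessian.* Let $k_1=k_n=1$, and $k_j=1/n$ otherwise. For orthonormal $u_1,\dots,u_n\in\mathbb R^{2n}$, define
$$q(x)=\tfrac12\|x\|^2-u_1^\top x+W\sum_{j<n}\Big(\frac{u_j^\top x}{k_j}-\frac{u_{j+1}^\top x}{k_{j+1}}\Big)^2+\text{const},$$
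normalized so that $\min q=0$. The constant does not depend on the $u_j$. The minimizer $x^\star$ has norm at most $1$. As $W\to\infty$, it tends to $\sum_jk_ju_j/\sum_jk_j^2$, and $\sum_jk_j^2<3$. Fix $W$ so that $u_n^\top x^\star\ge0.3$.

*Step 2: the loss.* Put $\ell=\ln(1/\epsilon)$, $\mu=\ell^{-4}$ and $\langle y\rangle=\sqrt{1+\|y\|^2}$. Let $\xi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $0.1$ and to $1$ above $0.2$. Fix an integer $k\ge\max(4,2/(1-\gamma))$. Define
$$\chi(x)=\xi(u_n^\top x)^k,\qquad\zeta(y)=1-\xi(\langle y\rangle-\ell),\qquad\Psi(y)=\int_1^{\langle y\rangle}\ln(1+e^{s-\ell})\,ds,$$
$$\hat L(x,y)=q(x)+\Psi(y)+\mu\,\chi(x)\zeta(y)f(y).$$

Write $\Psi=\psi(\langle y\rangle)$ and $\sigma=\psi''(s)=1/(1+e^{\ell-s})$, where $s=\langle y\rangle$. Then $0\le\psi'''\le\sigma$ and $\sigma\le\psi'\le2s\sigma$. Moreover $\psi'\ge s/2$ for $s\ge2\ell$. Since $\nabla^2\Psi\succeq\min(\psi'',\psi'/s)I$ and $\|D^j\langle y\rangle\|=\mathcal O(s^{1-j})$,
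$$\nabla^2\Psi\succeq\frac\sigma{2\ell}I,\qquad\|D^3\Psi\|=\mathcal O(\sigma). \tag{21}$$
Over a step $\delta$, the value of $\sigma$ changes by a factor of at most $e^{\|\delta\|}$.

*Step 3: convexity and (A1).* Let $D_0=2/(\beta R)$. At a point $(x,y)$, put $B=I\oplus(\sigma I+\chi Q)$. We claim that, for small $\epsilon$,
$$\nabla^2\hat L\succeq\tfrac\mu2B . \tag{22}$$
We also claim that, along any step $\delta=(\delta_x,\delta_y)$ from $(x,y)$ with $\|\delta\|\le D_0$,
$$\|D^3\hat L[\delta,\delta,\cdot]\|=\mathcal O\big(\|\delta_x\|^2+\sigma\|\delta_y\|^2+\chi^\gamma\|\delta_y\|_Q^2\big), \tag{23}$$
where $\sigma$ and $\chi$ are evaluated at $(x,y)$.

The derivatives of $\mu\chi\zeta f$ up to order three are $\mathcal O(\mu\ell^2)=\mathcal O(\ell^{-2})$ everywhere. If $\langle y\rangle\ge\ell-D_0$, then $\sigma$ is bounded below by a constant. Both claims then follow from (21) and $\nabla^2q\succeq I$.

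Otherwise $\zeta=1$ along the whole step. There we have $f=\mathcal O(\ell^2)$, $|Df[\delta_y]|=\mathcal O(\ell\|\delta_y\|_Q)$ and $\|\nabla\chi\|=\mathcal O(\sqrt\chi)$. By Young's inequality,
$$D^2(\chi f)[\delta,\delta]\ge\tfrac12\chi\|\delta_y\|_Q^2-\mathcal O(\ell^2)\|\delta_x\|^2,$$
which gives (22).

For (23), let $\omega=\|\nabla\chi\|+\|\nabla^2\chi\|$ at a point of the step. Then $\omega=\mathcal O(1)$, and by the choice of $k$,
$$\omega=\mathcal O\big((\xi(u_n^\top x)+\|\delta_x\|)^{k-2}\big)=\mathcal O\big(\chi(x)^\gamma+\|\delta_x\|^2\big).$$
The Leibniz rule gives
$$\|D^3(\chi f)[\delta,\delta,\cdot]\|=\mathcal O\big(\ell^2\|\delta_x\|^2+\ell\omega\|\delta_x\|\|\delta_y\|_Q+\omega\|\delta_y\|_Q^2\big)=\mathcal O(\ell^2)\big(\|\delta_x\|^2+\chi^\gamma\|\delta_y\|_Q^2\big).$$
Together with (21), this proves (23).

Because $\sigma\le1$ and $Q\preceq I$, the expression inside the right side of (23) is at most $2\delta^\top B^\gamma\delta$. By (22) and operator monotonicity, this is at most $4\mu^{-1}\delta^\top(\nabla^2\hat L)^\gamma\delta$. So $\hat L$ is convex and satisfies (3) for $\|\delta\|\le D_0$, with constant $\mathcal O(\ell^4)$. None of these constants depends on $W$ or $n$.

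Let $c=\ell^{-5/(1-\gamma)}$ and $L(\theta)=c\,\hat L(2\theta/R)$. This loss satisfies (3) for $\|\delta\|\le1/\beta$, with constant $\mathcal O(c^{1-\gamma}\ell^4)\le\beta$. Also $\|\nabla L(0)\|=2c/R\le G$.

The function $\hat L$ is coercive, its three terms are nonnegative, and $\hat L(x^\star,y^\star)=\Psi(y^\star)=\mathcal O(\epsilon)$. Its minimizer therefore has $\|x-x^\star\|=o(1)$ and $\|y\|\le1$. So the minimizer of $L$ has norm at most $R$.

*Step 4: the adversary.* We may assume that the algorithm evaluates a Hessian, by adding a final query if necessary. Before that query, choose each $u_j$ orthogonal to the $x$-parts of the first $j$ queries, as was done for $v_j$. At the Hessian query, choose all remaining $u_j$ orthogonal to the $x$-parts of all queries so far.

All these queries have $u_n^\top x=0$, so $\hat L=q+\Psi$ near them. Their answers reveal nothing about $f$. Later queries return only values and gradients, so the $v_j$ can be chosen to make the output at $\lambda=0$ satisfy (20).

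By (1), this output has $\hat L(x,y)=\mathcal O(\epsilon/c)=o(1)$. Then $q(x)=o(1)$ forces $\chi(x)=1$, and $\Psi(y)=o(1)$ forces $\zeta(y)=1$. Hence $\mu/(8n^2)=\mathcal O(\epsilon/c)$, that is, $n=\Omega(\sqrt{\mu c/\epsilon})$. This proves (ii). ∎

**Proof of Corollary 2.** Let $\tau(\lambda)=\max(0,\ln(1/\lambda))/m$. Then $L(\tau u)\le e^{-m\tau}\le\lambda$. Since $L\ge0$,
$$\tfrac\lambda2\|\theta_\lambda\|^2\le\min F_\lambda\le\lambda(1+\tau^2/2).$$
We may therefore take $r(\lambda)=\min(G/\lambda,\sqrt2+\tau(\lambda))$. For $\gamma=1$, Lemma 3 and Theorem 1 use only this bound, and do not require a minimizer of $L$.

Run the refreshed method with $A_k=r_k$ and $\lambda_{\rm end}=\epsilon^2$. There are $\mathcal O(\ln(1/\epsilon))$ dyadic ranges, each containing $\mathcal O(\ln(1/\epsilon))$ cells. The function $\lambda^{1/4}(1+\ln(1/\lambda))$ is summable over dyadic $\lambda\le1$. So (10) is $\mathcal O(\epsilon^{-1/4})$ by (15).

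For $\lambda<\epsilon^2$, output $x=\tilde\theta_{\epsilon^2}$. Then, for small $\epsilon$,
$$\Delta_\lambda(x)\le F_{\epsilon^2}(x)\le2\epsilon+\epsilon^2\big(1+\tau(\epsilon^2)^2/2\big)\le3\epsilon .\qquad∎$$

## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

A. Brandt. Multi-level adaptive solutions to boundary-value problems. *Mathematics of Computation*, 31, 1977.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

Q. Dong, P. Grigas and V. Gupta. Beyond discretization: learning the optimal solution path. *AISTATS*, 2025.

J. Giesen, S. Laue, J. K. Mueller and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

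O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2, 1992.

D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.

H. Liu and P. Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812, 2023.

U. Marteau-Ferey, F. Bach and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*, 2019.

R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23, 2013.

E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

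Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. Rosset. Following curved regularized optimization solution paths. *NeurIPS*, 2004.

Y. Wang and M. Pilanci. Sketching the Krylov subspace: faster computation of the entire ridge regularization path. arXiv:2210.12212, 2022.

X. Zhang, L. Chen, C. Liu and J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

Y. Zhu and R. Liu. An algorithmic view of $\ell_2$ regularization and some path-following algorithms. *Journal of Machine Learning Research*, 22, 2021.

Y. Zhu and R. Liu. Path following algorithms for $\ell_2$-regularized $M$-estimation with approximation guarantee. *NeurIPS*, 2023.
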